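# ONE PRIOR FOR ALL FREQUENCY RANGES: MINIMAX CONTRACTION RATES FOR THE INVERSE SOURCE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real acoustic source supported in the unit ball of $\mathbb R^n$, $n\ge2$, is observed through its far-field patterns at wave numbers $0<\kappa<\mathbf k$, in Gaussian white noise of level $N^{-1/2}$. We construct a single prior, on functions supported in the ball of radius two, which does not depend on $N$, on $\mathbf k$ or on the source. For every $s>0$, and uniformly in $\mathbf k\ge1$, its posterior contracts in $L^2$ around sources bounded in $H^s(\mathbb R^n)$ at the rate
$$N^{-\frac{s}{2s+2n-1}}+\Big(\mathbf k+\frac{\log N}{\log(e+\mathbf k^{-1}\log N)}\Big)^{-s}.$$
We prove that this is the minimax rate. For self-similar sources, the smallest credible balls have radius of this order and cover the truth after enlargement by a constant factor. Kow and Wang obtained frequency dependent rates for $n=3$, with priors and an exponential smoothness class defined by the singular basis of the forward map. For their class and their Gaussian prior, we improve their logarithmic rate to $N^{-1/2+o(1)}$.

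2020 *Mathematics Subject Classification.* 35R30, 62G20, 62C20, 62G15.

*Key words and phrases.* Inverse source problem, increasing resolution, adaptive posterior contraction, minimax rate, credible sets.

## 1. Introduction

This paper concerns the accuracy of Bayesian inference for an acoustic source measured over a finite range of frequencies. Let $n\ge2$ and $\kappa>0$. A real, compactly supported source $f\in L^2(\mathbb R^n)$ radiates the solution $u$ of
$$-(\Delta+\kappa^2)u=f\quad\text{in }\mathbb R^n,\qquad \lim_{|x|\to\infty}|x|^{\frac{n-1}2}(\partial_ru-\mathbf i\kappa u)=0 .$$
In the normalization of [KW25], the far-field pattern of $u$ is
$$G_{\mathbf k}f(\kappa,\hat x):=\hat f(\kappa\hat x)=\int e^{-\mathbf i\kappa\hat x\cdot y}f(y)\,dy,\qquad 0<\kappa<\mathbf k,\quad\hat x\in\mathcal S^{n-1}.$$
We take $\mathbf k\ge1$ and regard $\mathbb H_2=L^2((0,\mathbf k)\times\mathcal S^{n-1};\mathbb C)$ as a real Hilbert space. Then
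$$\|G_{\mathbf k}f\|^2=\int_{|\xi|<\mathbf k}|\xi|^{1-n}|\hat f(\xi)|^2\,d\xi. \tag{1.1}$$

Since $\hat f$ is entire, $G_{\mathbf k}f$ determines $f$. The inversion is severely ill-posed, but its stability improves as $\mathbf k$ grows [BLT10, CIL16]. Kow, Salo and Zou [KSZ24] described this effect through singular values. Isaev and Novikov [IN20, IN22] proved Hölder-logarithmic estimates for recovering $f$ from $\hat f$ on a ball.

We study the statistical model
$$Y=G_{\mathbf k}f+N^{-1/2}W, \tag{1.2}$$
where $W$ is Gaussian white noise on $\mathbb H_2$ and $N\ge3$. The law of $Y$ is denoted by $\mathbb P_f$, and the posterior of a prior $\Pi$ by $\Pi(\cdot|Y)$. The question is how fast the posterior concentrates around a true source $f_0\in L^2(B_1)$, and how the answer depends on $\mathbf k$.

The closest earlier work is that of Kow and Wang [KW25], who treated $n=3$ by the testing method of [GGvdV00, Ray13]. Their sieve and Gaussian priors are diagonal in the singular basis of $G_{\mathbf k}$, and therefore change with $\mathbf k$. In that basis the coefficients of $f_0$ must decay faster than $\exp(-3j^{1/2}\log j)$. Their rate for the Gaussian prior is $\mathbf k^{4/3}(\log N)^{3/2}N^{-1/2}$ when $\mathbf k$ exceeds a threshold of order $\log N/\log\log N$. Below that threshold it is $\mathbf k^{4/3}$ times a negative power of $\log N/\log\log N$. They give no lower bound for the contraction rate.

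For a fixed forward operator more is known. See [KSvdVvZ16, Ray13] for adaptation with priors built from the operator, [ASZ14] for severely ill-posed problems with commuting priors, and [GvdVY20, KS18] for priors that need not commute with the operator. Here the operator varies with $\mathbf k$, and the problem passes from severely to mildly ill-posed.

We show that one fixed prior is rate optimal throughout this transition. Put
$$R=R_N(\mathbf k)=\mathbf k+\frac{\log N}{\log(e+\mathbf k^{-1}\log N)},\qquad \rho_N(s,\mathbf k)=\max\Big\{R^{-s},\,N^{-\frac s{2s+2n-1}}\Big\}. \tag{1.3}$$
A bandwidth of the order of $R$ already appears in the deterministic estimate [IN22, Theorem 3.1]. Theorem 3.1 gives a contraction rate for every $f_0\in L^2(B_1)$. On bounded subsets of $H^s(\mathbb R^n)$ this rate is at most a constant times $\rho_N(s,\mathbf k)$, for all $s>0$ and $n\ge2$, with a constant independent of $\mathbf k$ (Corollary 3.2). Theorem 3.3 is the matching lower bound, and Theorem 3.4 concerns credible balls for self-similar sources. Sobolev classes differ from the class used in [KW25], so we treat that class separately in Theorem 3.5.

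Our prior combines a random global scale, as in [SvdVvZ13], with block variances penalized in proportion to the block dimension, as in [GZ16]. As in [RS17], we compare marginal likelihoods. The main difficulty arises when the bandwidth limits the accuracy. The visible modes are then measured very precisely, the marginal likelihood contains a very large determinant, and the invisible modes are controlled by the prior alone. We cancel the determinant by using convexity in the logarithm of the global scale. The cancellation shows that the posterior can afford a large block variance at high frequency only together with a decrease of the global scale that outweighs it.

The paper is organized as follows. Section 2 states the estimates for $G_{\mathbf k}$, and Section 3 defines the prior and states the main results. Section 4 proves the estimates of Section 2. Section 5 contains a general estimate for the posterior. The results of Sections 3.1 and 3.2 are proved in Sections 6 and 7.

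**Notations.** Sources are real valued. $B_a$ is the ball of radius $a$ about the origin, and elements of $L^2(B_a)$ are extended by zero. All $L^2$ norms and operator norms are written $\|\cdot\|$, and $\|\cdot\|_{\rm HS}$ is the Hilbert-Schmidt norm. We set $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, $\|f\|_{H^s}=\|\langle D\rangle^sf\|$, $x_+=\max\{x,0\}$ and
$$q=2n-1.$$
$Q_t$ is the Fourier multiplier with symbol $\mathbb 1\{|\xi|>t\}$. Functions supported in $B_2$ are also viewed as functions on $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. The constants $c,C$, and those implied by $\lesssim$ and $\simeq$, never depend on $N$, $\mathbf k$ or the individual source. The same applies to the threshold in the phrase "for large $N$".

## 2. Singular values of $G_{\mathbf k}$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $G_{\mathbf k}:L^2(B)\to\mathbb H_2$, where $B$ is either $B_1$ or $B_2$. Constants in this section depend only on $n$. Bounds of this kind are well known for the unweighted truncated Fourier transform; see [BJK21, IN20, IN22]. We include proofs because we need the weight in (1.1) and uniformity in $\mathbf k$.

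### 2.1. Upper bounds

**Theorem 2.1.** *For all $\mathbf k\ge1$ and $j,d\in\mathbb N$,*
$$\sigma_j\le Cj^{-\frac{n-1}{2n}},\qquad \sigma_{d^n+1}\le C\sqrt{\mathbf k}\,(2e\mathbf k/d)^d. \tag{2.1}$$

### 2.2. Lower bounds and a stability estimate

**Theorem 2.2.** *There is a constant $C$ such that, with*
$$\mathcal C(t)=\begin{cases}t^{\frac{n-1}2},&0<t\le\mathbf k,\\ \exp\big(Ct\log(et/\mathbf k)\big),&t>\mathbf k,\end{cases}$$
*every $f\in L^2(B_2)$ satisfies*
$$\|f\|\le2\|Q_tf\|+\mathcal C(t)\|G_{\mathbf k}f\|\qquad\text{for all }t>0. \tag{2.2}$$
*Moreover,*
$$\sigma_j\ge cj^{-\frac{n-1}{2n}}\quad\text{for }j\le c\mathbf k^n,\qquad \sigma_j\ge\exp\big(-Cj^{1/n}\log(e+j^{1/n}/\mathbf k)\big)\quad\text{for all }j. \tag{2.3}$$

The next corollary explains the definition of $R$. Up to constants, it is the largest frequency to which the data can be extrapolated.

**Corollary 2.3.** *There are $A\ge1$ and $c_0\in(0,\frac12]$ such that the following hold for all $N\ge3$ and $\mathbf k\ge1$.*

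(a) *If $d=\lceil AR\rceil$, then $\sigma_{d^n+1}\le N^{-1}e^{-R}$ and $(\mathbf k/d)^d\le N^{-1}$.*

(b) *If $\mathbf k<t\le c_0R$, then $R\le2\log N$ and $\mathcal C(t)\le N^{1/4}$.*

## 3. Contraction of the posterior distribution

In the model (1.2), the posterior has density proportional to $\exp\big(N\langle Y,G_{\mathbf k}f\rangle-\frac N2\|G_{\mathbf k}f\|^2\big)$ with respect to the prior.

### 3.1. A hierarchical prior

Fix $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{3/2}$. Let $\Delta_0$ be the orthogonal projection of $L^2(\mathbb T^n)$ onto the constants. For $m\ge1$, let $\Delta_m$ be the projection onto the real trigonometric polynomials with frequencies $2^{m-1}\le|l|<2^m$. Its rank is $d_m\simeq2^{mn}$.

The prior $\Pi$ is the law of the function $f$ obtained as follows.

1. Draw $i\in\mathbb Z$ with probability proportional to $e^{-|i|}$.
2. Given $i$, draw independent integers $a_m\in[0,(i+nm)_+]$, $m\ge0$, with probabilities proportional to $\exp(-2^{mn}a_m^2)$.
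3. Draw independent standard Gaussian vectors $g_m$ in the ranges of the $\Delta_m$, and set
$$F=\sum_{m\ge0}2^{a_m-i-nm}g_m,\qquad f=\chi F. \tag{3.1}$$

By the Borel-Cantelli lemma, almost surely only finitely many $a_m$ are nonzero. Hence the series converges in $L^2$. The prior depends only on $n$ and $\chi$.

We measure the smoothness of an individual source by
$$\omega_r(f,t)=\big\|\min\{1,\langle D\rangle/t\}^rf\big\|,\qquad t\ge1.$$
This quantity is continuous in $t$ and decreases to zero for every $f\in L^2$.

**Theorem 3.1.** *Let $n\ge2$, let $r\ge n$ be an integer and let $L>0$. For $f_0\in L^2(B_1)$ put*
$$\delta_N(f_0,\mathbf k)=\min_{1\le t\le R}\Big\{\omega_r(f_0,t)+t^{-r}+\Big(\frac{t^{2n-1}}N\Big)^{1/2}\Big\}. \tag{3.2}$$
*There are $M$ and $N_0$, depending only on $n,\chi,r,L$, such that the prior (3.1) satisfies*
$$\mathbb E_{f_0}\Pi\big(\|f-f_0\|>M\delta_N(f_0,\mathbf k)\,\big|\,Y\big)\le N^{-2}$$
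*for all $N\ge N_0$, all $\mathbf k\ge1$ and all $f_0\in L^2(B_1)$ with $\|f_0\|\le L$.*

In particular, the posterior is consistent at every $f_0\in L^2(B_1)$, uniformly in $\mathbf k$. Now let
$$\Sigma(s,L)=\{f\in L^2(B_1):\|f\|_{H^s(\mathbb R^n)}\le L\}.$$

**Corollary 3.2** (Adaptation). *For all $s,L>0$ there are $M$ and $N_0$ such that the prior (3.1) satisfies*
$$\sup_{\mathbf k\ge1}\ \sup_{f_0\in\Sigma(s,L)}\mathbb E_{f_0}\Pi\big(\|f-f_0\|>M\rho_N(s,\mathbf k)\,\big|\,Y\big)\le N^{-2}\qquad\text{for }N\ge N_0. \tag{3.3}$$

No procedure has a better rate, even if it is designed with knowledge of $N,\mathbf k,s$ and $L$.

**Theorem 3.3** (Optimality). *For all $s,L>0$ there are $c>0$ and $N_0$ with the following property. For $N\ge N_0$, $\mathbf k\ge1$ and every Markov kernel $\Xi$ from the data to $L^2(\mathbb R^n)$,*
$$\inf_{f_0\in\Sigma(s,L)}\mathbb E_{f_0}\Xi\big(\|f-f_0\|\le c\rho_N(s,\mathbf k)\,\big|\,Y\big)\le N^{-2}.$$
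*This covers every estimator and every posterior distribution.*

**Remark.** For large $N$ the optimal rate has three regimes:
$$\rho_N(s,\mathbf k)\simeq\begin{cases}\Big(\dfrac{\log(e+\mathbf k^{-1}\log N)}{\log N}\Big)^s,&1\le\mathbf k\le\log N,\\[2mm] \mathbf k^{-s},&\log N\le\mathbf k\le N^{1/(2s+2n-1)},\\[1mm] N^{-s/(2s+2n-1)},&\mathbf k\ge N^{1/(2s+2n-1)}.\end{cases}$$
Thus a bandwidth of order $N^{1/(2s+2n-1)}$ is necessary and sufficient for the best rate at a given noise level.

Since the prior is fixed, the frequency range may also be chosen after seeing the data. If $\hat{\mathbf k}\in\{1,\dots,N\}$ is any such choice, a union bound shows that the expectation in (3.3), evaluated at $\mathbf k=\hat{\mathbf k}$, is at most $N^{-1}$.

The posterior also reports its own accuracy. Statements of this kind require a restriction on the truth, and we use self-similarity; see [SvdVvZ15]. Let $\mathcal S(s,\ell,L)$ be the set of $f\in L^2(B_1)$ such that $\|f\|\le L$ and
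$$\ell t^{-s}\le\|Q_tf\|\le Lt^{-s}\qquad\text{for all }t\ge1.$$
For example, $(1-|x|^2)_+^{s-1/2}$ belongs to this set for suitable $\ell$ and $L$.

**Theorem 3.4** (Credible balls). *Let $s,\ell,L>0$ and $0<\vartheta<1$, and use the prior (3.1). There are $M$ and $N_0$, depending only on these parameters and on $n,\chi$, such that for all $N\ge N_0$, $\mathbf k\ge1$ and $f_0\in\mathcal S(s,\ell,L)$ the following hold with $\mathbb P_{f_0}$-probability at least $1-N^{-1}$.*

(a) *Every ball $\{f:\|f-g\|\le\varrho\}$ of posterior mass at least $\vartheta$ satisfies*
$$\varrho\ge M^{-1}\rho_N(s,\mathbf k)\qquad\text{and}\qquad\|f_0-g\|\le M\varrho.$$

(b) *There is such a ball with $\varrho\le M\rho_N(s,\mathbf k)$.*

### 3.2. Gaussian priors in the singular basis

We now return to the setting of [KW25, Theorem 3.3]. Let $n=3$, and let $\{\varphi_j\}$ be the singular basis of $G_{\mathbf k}$ on $L^2(B_1)$. Fix $\beta\ge0$ and put $\tau_j=j^{-\beta}\exp(-3j^{1/2}\log j)$.

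**Theorem 3.5.** *Let $\Pi'$ be the Gaussian prior under which the coefficients $\langle f,\varphi_j\rangle$ are independent $\mathcal N(0,v_j)$, where $\tau_j^2\lesssim v_j\lesssim\tau_j$. Suppose that $f_0\in L^2(B_1)$ and $\sum_j\tau_j^{-2}\langle f_0,\varphi_j\rangle^2\le L^2$. Then, for large $N$,*
$$\Big(\mathbb E_{f_0}\int\|f-f_0\|^2\,d\Pi'(f|Y)\Big)^{1/2}\lesssim\begin{cases}N^{-1/2}\exp\big(C(\log N)^{2/3}\log\log N\big)&\text{for all }\mathbf k\ge1,\\ N^{-1/2}(\log N)^{5/3}&\text{if }\mathbf k\ge C(\log N)^{2/3}.\end{cases}$$

The condition on $v_j$ covers [KW25, Assumption 2], whether $\tau_j$ is read as a variance or as a standard deviation. The first bound replaces the logarithmic branch of their rate. The second is smaller than their polynomial branch and holds for a larger range of $\mathbf k$.

## 4. Proofs of theorems in Section 2

For $f\in L^2(B_2)$, let $p_d$ be the Taylor polynomial of $\hat f$ at the origin of degree less than $d$. Taylor's formula for $e^{-\mathbf i\xi\cdot y}$ and $d!\ge(d/e)^d$ give
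$$|\hat f(\xi)-p_d(\xi)|\le C(2e|\xi|/d)^d\|f\|. \tag{4.1}$$

*Proof of Theorem 2.1.* Fix $\tilde\chi\in C_c^\infty((-\pi,\pi)^n)$. Multiplication by $\tilde\chi$ is bounded from $H^\mu(\mathbb T^n)$ to $H^\mu(\mathbb R^n)$ for every real $\mu$. By duality, we also have $\sup_{|\xi|\le1}|\widehat{\tilde\chi F}(\xi)|\lesssim\|F\|_{H^\mu(\mathbb T^n)}$. Splitting (1.1) at $|\xi|=1$, we obtain
$$\|G_{\mathbf k}(\tilde\chi F)\|\lesssim\|F\|_{H^{(1-n)/2}(\mathbb T^n)}. \tag{4.2}$$
For $\mu>0$, the $j$-th singular value of the embedding $L^2(\mathbb T^n)\to H^{-\mu}(\mathbb T^n)$ is comparable to $j^{-\mu/n}$. Taking $\tilde\chi=1$ on $B_2$ proves the first bound.

The map $f\mapsto p_d$ depends on at most $d^n$ real moments of $f$, so it has rank at most $d^n$. The second bound now follows from (4.1). □

Following [KSZ24], we obtain lower bounds from the max-min principle. Let $X_j\subset C_c^\infty(B_1)$ be spanned by $j$ disjointly supported translates of a fixed bump function, dilated to size $cj^{-1/n}$. Then $\dim X_j=j$ and
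$$\|v\|_{H^\mu}\le C_\mu j^{\mu/n}\|v\|\qquad\text{for }v\in X_j,\ \mu\ge0. \tag{4.3}$$
For integer $\mu$ this follows by scaling, and for other $\mu$ by interpolation.

*Proof of Theorem 2.2.* If $t\le\mathbf k$, then (1.1) gives $\|f-Q_tf\|\le t^{(n-1)/2}\|G_{\mathbf k}f\|$, and (2.2) follows.

For $t>\mathbf k$ we use polynomial extrapolation, as in [IN20]. The Legendre polynomial of degree $j$ is bounded by $(2t/\mathbf k)^j$ on $[-t/\mathbf k,t/\mathbf k]$. Expanding in Legendre polynomials and using the Cauchy-Schwarz inequality, we find that every polynomial $p$ in one variable of degree less than $d$ satisfies
$$\sup_{[-t,t]}|p|\le\mathbf k^{-1/2}(4t/\mathbf k)^d\|p\|_{L^2(-\mathbf k,\mathbf k)}.$$
Apply this to $\kappa\mapsto p_d(\kappa\hat x)$, and use (4.1) on both intervals:
$$\sup_{|\kappa|\le t}|\hat f(\kappa\hat x)|\le(4t/\mathbf k)^d\|\hat f(\cdot\,\hat x)\|_{L^2(-\mathbf k,\mathbf k)}+C(8et/d)^d\|f\|.$$
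Integration in polar coordinates gives
$$\|f-Q_tf\|\le Ct^{n/2}\big((4t/\mathbf k)^d\|G_{\mathbf k}f\|+(8et/d)^d\|f\|\big).$$
Take $d=\lceil C't\rceil$, with $C'$ so large that the coefficient of $\|f\|$ is at most $\frac12$ for all $t\ge1$. This proves (2.2).

By (4.3) with $\mu=1$, there is $C_*\ge1$ such that $\|Q_tv\|\le\frac14\|v\|$ for $v\in X_j$ and $t\ge C_*j^{1/n}$. Therefore
$$\|v\|\le2\,\mathcal C(t)\|G_{\mathbf k}v\|\qquad\text{for }v\in X_j,\ t\ge C_*j^{1/n}. \tag{4.4}$$
The max-min principle gives $\sigma_j\ge1/(2\,\mathcal C(C_*j^{1/n}))$, which implies (2.3). □

*Proof of Corollary 2.3.* Put $y=\mathbf k^{-1}\log N$, so that $R/\mathbf k=1+y/\log(e+y)$. Then $\sqrt{e+y}\le eR/\mathbf k\le(e+y)^2$. Consequently
$$R\log(eR/\mathbf k)\simeq R\log(e+y)=\mathbf k\log(e+y)+\log N\simeq\mathbf k+\log N. \tag{4.5}$$

If $A\ge2e^2$ and $d=\lceil AR\rceil$, then
$$(2e\mathbf k/d)^d\le\exp\big(-AR\log(eR/\mathbf k)\big)\le\exp\big(-A\max\{R,c\log N\}\big).$$
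For large $A$, this and (2.1) prove (a).

In (b) we have $\mathbf k<R/2$. Hence $\mathbf k<R-\mathbf k\le\log N$ and $R\le2\log N$. By (4.5), $\log\mathcal C(t)\le Cc_0\log N$, and it remains to take $c_0$ small. □

## 5. A general estimate for the posterior

Throughout this section $r,L,f_0$ are as in Theorem 3.1, and $N$ is large. Constants depend on $n,\chi,r,L$. Put $\delta=\delta_N(f_0,\mathbf k)$ and
$$T=\min\{R,(N\delta^2)^{1/q}\},\qquad\Theta=N\delta^2T^{-q}\ge1,\qquad E=T^n\log(e\Theta).$$
By definition,
$$\Theta=1\quad\text{or}\quad T=R. \tag{5.1}$$
In the first case the noise limits the accuracy, and in the second the bandwidth does.

A minimizer in (3.2) is at most $T$, and $t=1$ is admissible there. Hence
$$\omega_r(f_0,T)+T^{-r}\le\delta\le L+2. \tag{5.2}$$
It follows that $T\ge\min\{R,N^{1/(2r+q)}\}$. Since $R\ge\log N/\log(e+\log N)$ and $n\ge2$,
$$T^n/\log N\to\infty\quad\text{uniformly in }\mathbf k\text{ and }f_0,\qquad T^n\le E\le T^{2n}. \tag{5.3}$$

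We shall also use
$$\mathcal C(c_0T)^2E\lesssim N\delta^2. \tag{5.4}$$
Indeed, if $c_0T\le\mathbf k$, the left side is at most $T^q\log(e\Theta)\le T^q\Theta=N\delta^2$. Otherwise Corollary 2.3(b) bounds it by $CN^{1/2}(\log N)^{n+1}$, while $\delta\ge T^{-r}\ge(2\log N)^{-r}$.

We next describe the prior as a countable mixture of Gaussian measures. Write $\gamma=(i,a)$, where $a=(a_m)$, and put $p(a)=\sum_m2^{mn}a_m^2$. For every $\epsilon>0$ the product $\prod_m\sum_{b\ge0}\exp(-\epsilon2^{mn}b^2)$ converges. So the prior probabilities $w_\gamma$ of the admissible $\gamma$ satisfy
$$w_\gamma\simeq e^{-|i|-p(a)},\qquad\text{and}\qquad\sum_\gamma e^{-\epsilon(|i|+p(a))}<\infty\quad\text{for all }\epsilon>0. \tag{5.5}$$

Define $\Gamma F=\sqrt N\,G_{\mathbf k}(\chi F)$ for $F\in L^2(\mathbb T^n)$, and put $y_0=\sqrt N\,G_{\mathbf k}f_0$. Let
$$S_\gamma=\sum_m2^{a_m-i-nm}\Delta_m,\qquad K_\gamma=\Gamma S_\gamma^2\Gamma^*,\qquad H_\gamma=K_\gamma(I+K_\gamma)^{-1},$$
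$$C_\gamma=S_\gamma(I+S_\gamma\Gamma^*\Gamma S_\gamma)^{-1}S_\gamma.$$
The operator $S_\gamma$ is Hilbert-Schmidt, and the other three are of trace class. Given $\gamma$, the prior of $F$ is $\mathcal N(0,S_\gamma^2)$ and its posterior is $\mathcal N(C_\gamma\Gamma^*(y_0+W),C_\gamma)$. Finally, let
$$b_\gamma=\min_F\big\{\|S_\gamma^{-1}F\|^2+\|\Gamma F-y_0\|^2\big\}=\langle y_0,(I+K_\gamma)^{-1}y_0\rangle. \tag{5.6}$$
The minimum is attained at $F_\gamma=C_\gamma\Gamma^*y_0$.

Choose $i_0\in\mathbb Z$ with $2^{-i_0}\simeq\delta T^{n/2}$. By (5.2), $|i_0|\lesssim\log T$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_{(i_0,0)}$. Our first lemma shows that the effective dimension at this scale is of order $T^n$, in both cases of (5.1).

**Lemma 5.1.** *We have $\lambda_l\ge c$ for $l\le cT^n$, and*
$$\sum_l\min\{1,\lambda_l\}\lesssim T^n,\qquad\sum_l\log(1+\lambda_l)\lesssim E.$$

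*Proof.* Write $S=S_{(i_0,0)}$, so that
$$\|S^{-1}v\|\simeq\delta^{-1}T^{-n/2}\|v\|_{H^n(\mathbb T^n)}. \tag{5.7}$$
Suppose $C_*l^{1/n}\le c_0T$ and $v\in X_l$. By (4.4), (5.4), (4.3) and (5.7),
$$\|\Gamma v\|\ge\frac{\sqrt N\,\|v\|}{2\,\mathcal C(c_0T)}\gtrsim\frac{T^{n/2}}\delta\|v\|\gtrsim\|S^{-1}v\|.$$
The max-min principle for $\Gamma S$ gives the first claim.

By (4.2),
$$\lambda_l\lesssim N\delta^2T^n\,l^{-(3n-1)/n}=\Theta\,(T^n/l)^{3-1/n}. \tag{5.8}$$
Let $J=\lceil AT\rceil^n$. Then (5.8) gives
$$\sum_{l\le J}\log(1+\lambda_l)\lesssim J\log(e\Theta)+\sum_{l\le J}\log(J/l)\lesssim E.$$

It remains to show that $\sum_{l>J}\lambda_l\lesssim T^n$. If $\Theta=1$, this follows from (5.8). If $T=R$, Corollary 2.3(a) shows that $\Gamma$ is within $e^{-T}$, in operator norm, of an operator of rank at most $J$. In that case $\sum_{l>J}\lambda_l\le e^{-2T}\|S\|_{\rm HS}^2\lesssim T^n$. □

We next need a smooth source that reproduces the data of $f_0$ up to the noise. It is obtained with a compactly supported kernel whose Fourier transform is very flat at the origin. The construction uses the binomial polynomials familiar from wavelet filters [Dau88].

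**Lemma 5.2.** *For each $d\in\mathbb N$ there is a real function $\phi_d\in C_c^\infty(B_{1/2})$ such that $0\le\hat\phi_d\le1$ and*
$$1-\hat\phi_d(\xi)\le(|\xi|/d)^{2d},\qquad\hat\phi_d(\xi)\le C(1+|\xi|/d)^{-r},$$
*with $C$ independent of $d$.*

*Proof.* Take an even probability density $\theta\in C_c^\infty(B_1)$ with $\hat\theta\ge0$, for instance a convolution square. Put $z=\hat\theta(\xi/(4d))\in[0,1]$ and
$$\hat\phi_d(\xi)=\sum_{l=d}^{2d}\binom{2d}lz^l(1-z)^{2d-l}.$$
This is a polynomial in $z$ of degree at most $2d$ without constant term. Hence $\phi_d$ is smooth and supported in $B_{1/2}$.

The sum is the probability of at least $d$ successes in $2d$ independent trials with success probability $z$. Markov's inequality gives $\hat\phi_d\le2z$, which proves the decay. A union bound over sets of $d$ failures gives $1-\hat\phi_d\le4^d(1-z)^d$. Finally, $1-z\le|\xi|^2/(32d^2)$. □

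**Lemma 5.3.** *There is an admissible $\gamma_0=(i_0,a^0)$ with $p(a^0)+b_{\gamma_0}\lesssim T^n$.*

*Proof.* Let $d=\lceil AT\rceil$ and $F_1=\phi_d*f_0$. This function is supported in $B_{3/2}$, so $\chi F_1=F_1$. By Lemma 5.2, $\langle\xi\rangle^r\hat\phi_d(\xi)\lesssim\min\{\langle\xi\rangle,T\}^r$. Together with (5.2), this gives
$$\|F_1\|\le L,\qquad\sum_m2^{2rm}\|\Delta_mF_1\|^2\simeq\|F_1\|_{H^r}^2\lesssim T^{2r}\delta^2. \tag{5.9}$$

Choose $m_0$ with $2^{m_0}\simeq T$, and set
$$a_m^0=\min\{r(m_0-m)_+,\ (i_0+nm)_+\}.$$
Then $p(a^0)\le r^2\sum_m2^{mn}(m_0-m)_+^2\lesssim T^n$. Since $r\ge n$,
$$2^{a_m^0-i_0-nm}\ge\min\{1,2^{r(m_0-m)_+-i_0-nm}\}\gtrsim\min\{1,\delta T^{-n/2}(T/2^m)^r\}$$
for all $m$. Thus (5.9) implies $\|S_{\gamma_0}^{-1}F_1\|^2\lesssim T^n$.

It remains to bound
$$\|\Gamma F_1-y_0\|^2=N\int_{|\xi|<\mathbf k}|\xi|^{1-n}(1-\hat\phi_d)^2|\hat f_0|^2\,d\xi.$$
For large $N$ we have $2d\ge r+n$, and so
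$$|\xi|^{1-n}(1-\hat\phi_d)^2\le T^{1-n}\min\{1,|\xi|/T\}^{2r}.$$
This gives $\|\Gamma F_1-y_0\|^2\lesssim NT^{1-n}\delta^2=\Theta T^n$, which suffices if $\Theta=1$. If $T=R$, then $1-\hat\phi_d\le N^{-1}$ on $B_{\mathbf k}$ by Corollary 2.3(a). In that case $\|\Gamma F_1-y_0\|^2\le N^{-1}\|G_{\mathbf k}f_0\|^2\lesssim1$. □

We can now locate the posterior of the hyperparameter. For $\gamma=(i,a)$ write $h=i-i_0$.

**Lemma 5.4.** *There is a deterministic set $\mathcal G$ with $\mathbb E_{f_0}\Pi(\gamma\notin\mathcal G|Y)\lesssim e^{-T^n}$ such that every $\gamma\in\mathcal G$ satisfies*
$$h\ge-C,\qquad|i|+p(a)+b_\gamma\lesssim\min\{E,\ T^n(1+h_+)\}. \tag{5.10}$$

*Proof.* For $\lambda\ge0$ put $\psi(\lambda)=2\log(1+\lambda/2)-\log(1+\lambda)$. Then $\psi(0)=0$ and
$$\lambda\psi'(\lambda)=\frac{\lambda^2}{(1+\lambda)(2+\lambda)},\qquad0\le\log(1+\lambda)-\psi(\lambda)\le2\min\{1,\lambda\}. \tag{5.11}$$
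In particular $\psi$ is increasing, and it is convex as a function of $\log\lambda$.

Let $\Psi_\gamma=\operatorname{tr}\psi(K_\gamma)\ge0$ and $\Psi_0=\sum_l\psi(\lambda_l)$. We have $K_\gamma\ge K_{(i,0)}=4^{-h}K_{(i_0,0)}$. Monotonicity of eigenvalues and convexity therefore give
$$\Psi_\gamma\ge\sum_l\psi(4^{-h}\lambda_l)\ge\Psi_0-\nu h,\qquad\nu:=(\log4)\sum_l\lambda_l\psi'(\lambda_l). \tag{5.12}$$
By Lemma 5.1 and (5.11), $\nu\simeq T^n$ and $\Psi_0\lesssim E$.

Let $\mathcal L_\gamma$ be the density, with respect to $\mathbb P_{f_0}$, of the marginal law of $Y$ given $\gamma$. Diagonalizing $K_\gamma$, we find that under $\mathbb P_{f_0}$
$$\log\mathcal L_\gamma=-\tfrac12\log\det(I+K_\gamma)-\tfrac12b_\gamma-\langle W,(I+K_\gamma)^{-1}y_0\rangle+\tfrac12\langle W,H_\gamma W\rangle. \tag{5.13}$$
A Gaussian integration in each coordinate then yields
$$\mathbb E_{f_0}\mathcal L_\gamma^{1/2}=\exp\Big(-\tfrac14\Psi_\gamma-\tfrac18\langle y_0,(I+\tfrac12K_\gamma)^{-1}y_0\rangle\Big)\le\exp\big(-\tfrac14\Psi_\gamma-\tfrac18b_\gamma\big). \tag{5.14}$$

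We next bound $\mathcal L_{\gamma_0}$ from below. Write $S_{\gamma_0}=US_{(i_0,0)}$, where $U=\sum_m2^{a_m^0}\Delta_m\ge I$ and $U-I$ has finite rank. With $P=S_{(i_0,0)}\Gamma^*\Gamma S_{(i_0,0)}$ we have $I+UPU\le U(I+P)U$. Hence
$$\log\det(I+K_{\gamma_0})\le\sum_l\log(1+\lambda_l)+(\log4)\sum_md_ma_m^0\le\Psi_0+CT^n,$$
where the last step uses (5.11) and Lemmas 5.1 and 5.3. For $\gamma=\gamma_0$, the linear term in (5.13) is centred Gaussian with variance at most $b_{\gamma_0}\lesssim T^n$, and the quadratic term is nonnegative. Also $w_{\gamma_0}\ge e^{-CT^n}$. So there is an event $\mathcal A$, with $\mathbb P_{f_0}(\mathcal A)\ge1-e^{-T^n}$, on which
$$w_{\gamma_0}\mathcal L_{\gamma_0}\ge\exp\big(-\tfrac12\Psi_0-CT^n\big).$$

We now use the square root device of Walker [Wal04]. Since $\Pi(\gamma|Y)\le1$, Bayes' formula gives
$$\Pi(\gamma|Y)\le\Big(\frac{w_\gamma\mathcal L_\gamma}{w_{\gamma_0}\mathcal L_{\gamma_0}}\Big)^{1/2}.$$
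By (5.5) and (5.14),
$$\mathbb E_{f_0}\big[\Pi(\gamma|Y)\mathbb 1_{\mathcal A}\big]\le\exp\Big(-\tfrac12(|i|+p(a))-\tfrac18b_\gamma+\tfrac14(\Psi_0-\Psi_\gamma)+C'T^n\Big). \tag{5.15}$$
Define
$$\mathcal G=\big\{\gamma:\ |i|+p(a)+b_\gamma\le2(\Psi_0-\Psi_\gamma)+8(C'+1)T^n\big\}.$$
For $\gamma\notin\mathcal G$, the right side of (5.15) is at most $\exp\big(-\frac38(|i|+p(a))-T^n\big)$. Summing with (5.5) proves the probability bound.

For $\gamma\in\mathcal G$, (5.12) and $\Psi_\gamma\ge0$ give
$$0\le|i|+p(a)+b_\gamma\le2\min\{\Psi_0,\nu h\}+8(C'+1)T^n.$$
Since $\nu\simeq T^n$ and $\Psi_0\lesssim E$, this implies (5.10). □

Let $\mathbb P$ be the joint law under which $Y\sim\mathbb P_{f_0}$ and $(\gamma,F)$ is drawn from the posterior. Recall that $f=\chi F$.

**Proposition 5.5.** *Fix $0<\eta\le1$. For large $N$, with $\mathbb P$-probability at least $1-Ce^{-T^n}$,*
$$N\|G_{\mathbf k}(f-f_0)\|^2\le CE, \tag{5.16}$$
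$$\|Q_{\eta T}f\|\le C_\eta\big(2^{-h_+/4}+T^{-1}\big)\delta. \tag{5.17}$$

*Proof.* First fix $\gamma\in\mathcal G$, let $Y\sim\mathbb P_{f_0}$, and draw $F$ from $\Pi(\cdot|Y,\gamma)$. Then $F=F_\gamma+F'$, where $F'$ is centred Gaussian with covariance
$$C_\gamma\Gamma^*\Gamma C_\gamma+C_\gamma\le2C_\gamma.$$
Note that $C_\gamma\le S_\gamma^2$ and $\Gamma C_\gamma\Gamma^*=H_\gamma\le I$.

We use Gaussian concentration [Led01]: a centred Gaussian vector with covariance $\Lambda$ in a Hilbert space has norm at most $(\operatorname{tr}\Lambda)^{1/2}+(2x\|\Lambda\|)^{1/2}$ with probability at least $1-e^{-x}$. Take $x=x_\gamma:=T^n+|i|+p(a)$. By (5.10),
$$b_\gamma+x_\gamma\lesssim\min\{E,\ T^n(1+h_+)\}. \tag{5.18}$$
Let $P_{\rm hi}$ be the sum of the $\Delta_m$ with $2^m>\eta T/2$, and let $P_{\rm lo}=I-P_{\rm hi}$. We bound $F_\gamma$ by (5.6) and $F'$ by concentration. Outside an event of probability $3e^{-x_\gamma}$,
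$$\|\Gamma F-y_0\|^2\lesssim\operatorname{tr}H_\gamma+b_\gamma+x_\gamma, \tag{5.19}$$
$$\|PF\|^2\lesssim\|PS_\gamma\|_{\rm HS}^2+\|PS_\gamma\|^2(b_\gamma+x_\gamma)\qquad\text{for }P\in\{P_{\rm hi},P_{\rm lo}\}. \tag{5.20}$$
We show that these inequalities imply (5.16) and (5.17).

*The data misfit.* The operator $K_\gamma-K_{(i,0)}$ has rank at most $\sum_{m:\,a_m>0}d_m\lesssim p(a)$. Since $h\ge-C$, Lemma 5.1 and (5.10) give
$$\operatorname{tr}H_\gamma\lesssim p(a)+\sum_l\min\{1,4^{-h}\lambda_l\}\lesssim E.$$
Thus (5.18) and (5.19) imply (5.16).

*The high blocks.* If $2^m>\eta T/2$, then (5.10) gives $a_m^2\le2^{-mn}p(a)\le C_\eta(1+h_+)$. So $a_m$ grows at most like $\sqrt{h_+}$, and
$$2^{a_m-h}\le C_\eta2^{-h_+/2}.$$
Recalling that $2^{-i_0}\simeq\delta T^{n/2}$, we obtain
$$\|P_{\rm hi}S_\gamma\|\le C_\eta2^{-h_+/2}\delta T^{-n/2},\qquad\|P_{\rm hi}S_\gamma\|_{\rm HS}\le C_\eta2^{-h_+/2}\delta.$$
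By (5.18) and (5.20),
$$\|\chi P_{\rm hi}F\|\le C_\eta2^{-h_+/2}(1+h_+)^{1/2}\delta\le C_\eta2^{-h_+/4}\delta.$$

*The low blocks.* The restriction $a_m\le(i+nm)_+$ in the prior gives $\|S_\gamma\|\le\max\{1,2^{-i}\}\lesssim T^{n/2}$. The rank of $P_{\rm lo}$ is at most $CT^n$. Hence (5.20), (5.18) and (5.3) give $\|P_{\rm lo}F\|\lesssim T^{2n}$.

The function $P_{\rm lo}F$ is a trigonometric polynomial with frequencies $|l|\le\eta T/2$. Summing over these frequencies and using the rapid decay of $\hat\chi$, we get
$$\|Q_{\eta T}(\chi P_{\rm lo}F)\|\lesssim T^{n/2}\|P_{\rm lo}F\|\,\|Q_{\eta T/2}\chi\|\le C_\eta T^{-r-1}\le C_\eta\delta/T.$$
Together with the bound for the high blocks, this proves (5.17).

Finally, let $\mathcal B$ be the event that (5.16) or (5.17) fails. Since $\Pi(\gamma|Y)\le1$,
$$\mathbb P(\mathcal B)\le\mathbb E_{f_0}\Pi(\gamma\notin\mathcal G|Y)+\sum_{\gamma\in\mathcal G}\mathbb E_{f_0}\Pi(\mathcal B|Y,\gamma)\lesssim e^{-T^n}+\sum_\gamma e^{-x_\gamma}\lesssim e^{-T^n},$$
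by Lemma 5.4 and (5.5). □

## 6. Proofs of theorems in Section 3.1

*Proof of Theorem 3.1.* Apply (2.2) to $f-f_0$ with $t=c_0T$:
$$\|f-f_0\|\le2\|Q_{c_0T}f\|+2\|Q_{c_0T}f_0\|+\mathcal C(c_0T)\|G_{\mathbf k}(f-f_0)\|.$$
Consider the event of Proposition 5.5 with $\eta=c_0$. The first term is at most $C\delta$ by (5.17). The second is at most $2c_0^{-r}\omega_r(f_0,T)\le C\delta$. The third is at most $C\delta$ by (5.16) and (5.4). Hence, for a suitable $M$,
$$\mathbb P(\|f-f_0\|>M\delta)\le Ce^{-T^n}. \tag{6.1}$$
By (5.3), the right side is at most $N^{-2}$ for large $N$. □

*Proof of Corollary 3.2.* Take an integer $r\ge\max\{n,s\}$. For $f_0\in\Sigma(s,L)$ we have $\omega_r(f_0,t)\le Lt^{-s}$. The choice $t=\min\{R,N^{1/(2s+q)}\}$ in (3.2) gives $\delta_N(f_0,\mathbf k)\le(L+2)\rho_N(s,\mathbf k)$. Now apply Theorem 3.1. □

The two remaining theorems use a large space of sources that the data hardly distinguish.

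**Lemma 6.1.** *Let $1\le T\le R$ and $0<\delta\le L+2$. Suppose that $N\delta^2=T^q$ or $T=R$. Then there is a space $V\subset C_c^\infty(B_1)$ of dimension $J=\lceil AT\rceil^n$ such that, for $v\in V$ and $\mu\ge0$,*
$$\|v\|_{H^\mu}\le C_\mu T^\mu\|v\|,\qquad N\|G_{\mathbf k}v\|^2\lesssim T^n\delta^{-2}\|v\|^2.$$

*Proof.* Choose a $J$-dimensional subspace $V$ of $X_{2J}$ orthogonal to the first $J$ singular vectors of $G_{\mathbf k}$. The first bound follows from (4.3). For the second, note that $\|G_{\mathbf k}v\|\le\sigma_{J+1}\|v\|$ on $V$. If $N\delta^2=T^q$, then (2.1) gives $N\sigma_{J+1}^2\lesssim NT^{1-n}=T^n\delta^{-2}$. If $T=R$, then Corollary 2.3(a) gives $N\sigma_{J+1}^2\le1\lesssim T^n\delta^{-2}$. □

*Proof of Theorem 3.3.* Apply Lemma 6.1 with $T=\min\{R,N^{1/(2s+q)}\}$ and $\delta=T^{-s}=\rho_N(s,\mathbf k)$. For a small $c_1>0$, the ball of radius $c_1\delta$ in $V$ is contained in $\Sigma(s,L)$. Let $\pi$ be the uniform distribution on this ball. For $v$ in the ball,
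$$\mathbb E_0\Big(\frac{d\mathbb P_v}{d\mathbb P_0}\Big)^2=\exp\big(N\|G_{\mathbf k}v\|^2\big)\le e^{CJ}.$$
For every $f\in L^2(\mathbb R^n)$ and $\epsilon>0$, comparison of volumes gives $\pi(v:\|f-v\|\le\epsilon c_1\delta)\le\epsilon^J$. By the Cauchy-Schwarz inequality and Fubini's theorem,
$$\begin{aligned}\int\mathbb E_v\Xi\big(\|f-v\|\le\epsilon c_1\delta\,\big|\,Y\big)\,d\pi(v)&\le e^{CJ/2}\Big(\mathbb E_0\int\Xi\big(\|f-v\|\le\epsilon c_1\delta\,\big|\,Y\big)\,d\pi(v)\Big)^{1/2}\\&\le(e^C\epsilon)^{J/2}.\end{aligned}$$
For $\epsilon=e^{-C-2}$ this equals $e^{-J}$. Since $J\ge T^n\ge2\log N$ for large $N$, the theorem follows. □

*Proof of Theorem 3.4.* Take an integer $r>\max\{n,s\}$ and use the notation of Section 5. A dyadic decomposition gives $\omega_r(f_0,t)\lesssim t^{-s}$, and also $\omega_r(f_0,t)\ge\|Q_tf_0\|\ge\ell t^{-s}$. Hence $\delta\simeq\rho_N(s,\mathbf k)$.

We also have $\delta\lesssim T^{-s}$. If $\rho_N(s,\mathbf k)=R^{-s}$, this follows from $T\le R$. Otherwise it follows from $T\le(N\delta^2)^{1/q}\lesssim N^{1/(2s+q)}$.

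*Step 1: the global scale is not too small.* Let $M_1$ be the constant in (6.1). Fix $\eta$ so small that $\ell(\eta T)^{-s}\ge(M_1+2)\delta$. For large $N$ we have $\eta T\ge1$. By (6.1) and (5.17), with $\mathbb P$-probability at least $1-Ce^{-T^n}$,
$$(M_1+2)\delta\le\|Q_{\eta T}f_0\|\le\|f-f_0\|+\|Q_{\eta T}f\|\le M_1\delta+C_\eta\big(2^{-h_+/4}+T^{-1}\big)\delta.$$
For large $N$ this forces $h\le h_1$, where $h_1$ is a constant. By Markov's inequality and (5.3), with $\mathbb P_{f_0}$-probability at least $1-N^{-1}$,
$$\Pi\big(\|f-f_0\|>M_1\delta\ \text{ or }\ h>h_1\,\big|\,Y\big)\le N^{-1}. \tag{6.2}$$

*Step 2: small balls have small posterior mass.* Let $V$ be the space of Lemma 6.1, which applies by (5.1), and let $P_V$ be the orthogonal projection onto it. Fix $\gamma$ with $h\le h_1$. Then $S_\gamma\ge2^{-h_1}S_{(i_0,0)}$, and these operators commute. By (5.7) and Lemma 6.1,
$$\|S_\gamma^{-1}v\|^2+\|\Gamma v\|^2\lesssim T^n\delta^{-2}\|v\|^2\qquad\text{for }v\in V.$$
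The left side is the squared Cameron-Martin norm of $v$ for $\mathcal N(0,C_\gamma)$. By duality, $C_\gamma\ge c_2^2\delta^2T^{-n}P_V$ for some $c_2>0$.

Since $\chi v=v$ on $V$, under $\Pi(\cdot|Y,\gamma)$ the function $f$ is distributed as $f'+c_2\delta T^{-n/2}g_V$. Here $g_V$ is standard Gaussian in $V$ and independent of $f'$. The density of $g_V$ is at most $(2\pi)^{-J/2}$, so $g_V$ lies in a given ball of radius $\epsilon\sqrt J$ with probability at most $(\sqrt e\,\epsilon)^J$. As $J\ge T^n$, there is $c_3>0$ such that
$$\sup_g\Pi\big(\|f-g\|\le c_3\delta\,\big|\,Y,\gamma\big)\le e^{-T^n}\qquad\text{whenever }h\le h_1. \tag{6.3}$$

*Conclusion.* Assume (6.2), with $N$ large. By (6.3), every ball of radius at most $c_3\delta$ has posterior mass at most $N^{-1}+e^{-T^n}<\vartheta$. Thus a ball with centre $g$, radius $\varrho$ and mass at least $\vartheta$ has $\varrho>c_3\delta$. By (6.2) it meets the ball of radius $M_1\delta$ about $f_0$. Therefore
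$$\|f_0-g\|\le\varrho+M_1\delta\le(1+M_1/c_3)\varrho.$$
This proves (a). The ball of radius $M_1\delta$ about $f_0$ has mass at least $1-N^{-1}\ge\vartheta$, which proves (b). □

## 7. Proof of the theorem in Section 3.2

The posterior is conjugate, and the improvement comes from the lower bounds (2.3).

*Proof of Theorem 3.5.* Put $f_{0,j}=\langle f_0,\varphi_j\rangle$, $\epsilon_j^2=(N\sigma_j^2)^{-1}$ and $u_j=v_j/(v_j+\epsilon_j^2)$. The posterior of the $j$-th coefficient is $\mathcal N\big(u_j(f_{0,j}+\epsilon_jW_j),\,u_j\epsilon_j^2\big)$, where the $W_j$ are standard normal. Hence
$$\mathbb E_{f_0}\int\|f-f_0\|^2\,d\Pi'(f|Y)=\sum_j\Big((1-u_j)^2f_{0,j}^2+(u_j^2+u_j)\epsilon_j^2\Big).$$
We have $f_{0,j}^2\le L^2\tau_j^2\lesssim v_j$ and $(1-u_j)v_j=u_j\epsilon_j^2\le\min\{v_j,\epsilon_j^2\}$. So, for every $J\in\mathbb N$, the sum is at most a constant times
$$\frac J{N\sigma_J^2}+\sum_{j>J}\tau_j.$$
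Take $J=\lceil(\log N)^2\rceil$. For large $N$ the second term is at most $N^{-1}$. By (2.3) with $n=3$,
$$J\sigma_J^{-2}\le\exp\big(C(\log N)^{2/3}\log\log N\big)\qquad\text{for all }\mathbf k\ge1.$$
If $\mathbf k\ge C(\log N)^{2/3}$ with $C$ large, then $J\le c\mathbf k^3$, and (2.3) gives $J\sigma_J^{-2}\lesssim J^{5/3}\lesssim(\log N)^{10/3}$. Taking square roots completes the proof. □
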